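# A Deterministic $O(\log k)$-Competitive Algorithm for Energy Efficient Routing in Homogeneous Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online virtual circuit routing in a known undirected network in which an idle edge is free and an edge $e$ with load $x>0$ consumes power $c_e(\sigma+x^\alpha)$. The parameters $\sigma$ and $\alpha>1$ are common to all edges. For every fixed $\alpha$ we give a deterministic polynomial-time algorithm with competitive ratio $O(\log k)$, where $k$ is the number of requests. Up to a factor depending on $\alpha$, no deterministic online algorithm does better. Antoniadis, Im, Krishnaswamy, Moseley, Nagarajan, Pruhs and Stein obtained the randomized bounds $O(\log^\alpha k)$ offline and $\tilde O(\log^{3\alpha+1}k)$ online, so the new online ratio improves even their offline one. The main tool is an online spanner with logarithmic stretch whose cost stays linear while the edge lengths rise with congestion.

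**Key words.** online algorithms, network design, energy efficiency, light spanners

## 1. Introduction

A network link draws power for being switched on, and further power for the traffic it carries. The first cost favors concentrating circuits on few links, and the second favors spreading them out. This paper determines how well a deterministic algorithm can balance the two when each circuit must be fixed as soon as it is requested.

**The Energy-Efficient Routing Problem (EERP).** We are given an undirected graph $G=(V,E)$, multipliers $c_e\ge0$, and the function
$$f(0)=0,\qquad f(x)=\sigma+x^\alpha\quad(x>0),$$
where $\sigma\ge 0$ and $\alpha>1$. Request $i\in[k]$ has terminals $s_i,t_i$ and a demand $d_i>0$, and must be assigned a single $s_i$–$t_i$ path $P_i$. The goal is to minimize the *energy*
$$\sum_{e\in E}c_e\,f\Big(\sum_{i:\,e\in P_i}d_i\Big).$$
The contributions of $\sigma$ and of $x^\alpha$ are the *static* and the *dynamic* power. In the online problem $G$, $c$ and $f$ are known at the outset, the requests arrive one by one, and each path is irrevocable.

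**Where does $\log^\alpha k$ come from?** Antoniadis et al. [4] switch on a Steiner forest together with the paths of a random sample of requests. They then route inside this subgraph using the flow-cut gap. Loads can grow by a logarithmic factor on the way, and the objective raises that factor to the power $\alpha$. Their main theorem is an offline $O(\log^\alpha k)$-approximation, and their online ratio is $O(\log^{3\alpha+1}k\,(\log\log k)^{2\alpha})$. They ask whether an approximation ratio of the form $g(\alpha)\log k$ is possible.

### 1.1. Our Results

Such a ratio can be achieved online and without randomness.

**Theorem 1.1.** *For every fixed $\alpha>1$ there is a deterministic polynomial-time $O(\log k)$-competitive online algorithm for EERP. The algorithm is given the undirected graph, the multipliers and the common function $f$ in advance. It needs neither $k$ nor the optimal value.*

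The hidden constant depends only on $\alpha$. It is large, since one parameter of the proof is doubly exponential in $\alpha$. Running time counts arithmetic operations on real numbers, including powers.

**Corollary 1.2.** *For fixed $\alpha>1$, the optimal deterministic competitive ratio of EERP is $\Theta(\log k)$, and the offline problem has a deterministic $O(\log k)$-approximation.*

For the lower bound, take unit demands with a common sink and $\sigma=k^\alpha$. The energy of any routing is then within a factor $2$ of $\sigma$ times the $c$-cost of the edges it uses. So the $\Omega(\log k)$ bound of Imase and Waxman [17] for online Steiner tree applies.

### 1.2. Our Techniques

Scale so that $\sigma=1$, and let $\lambda=\Theta(\log k)$. As in greedy load balancing [5, 15], we price an edge of load $z_e$ at roughly its marginal cost, $p_e=c_e(1+z_e)^{\alpha-1}$. Routing with stretch $\lambda$ under these prices would lose $\lambda^\alpha$. Instead we find routes of price $O(p(P)+\lambda c(P))$ against every path $P$, up to an intermediate rerouting. Only the uncongested part of the price is stretched, and the loss is $O(\lambda)$. It remains to switch on enough edges for such routes to exist, which takes three ingredients.

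*Guide paths (Section 3).* Each request is first given a path made of $k^{O(1)}$ simple pieces. This leaves only $O(\log k)$ relevant distance scales, however large $G$ is.

*A light spanner under rising prices (Section 4).* We maintain a *core* of switched-on edges and add shortcuts between its vertices. Each shortcut carries a little fictitious load, a deterministic relative of the hallucinated flow of [4]. This load lets us pay for the shortcuts whose prices later rise. The other shortcuts cost only a constant times the length of the core, over all scales together. The reason is that two nearby shortcuts force three separated strands of the core, which can be covered more cheaply at the next scales.

*Merging components (Section 5).* A guide may cross congested components of the core that do not contain its terminals. We pay for connecting to them with a potential that drops when a long cycle is closed.

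### 1.3. Related Work

EERP was introduced by Andrews, Fernández Anta, Zhang and Zhao [3], and the first polylogarithmic approximation is due to Andrews, Antonakopoulos and Zhang [2]. For a common source, Bansal et al. [6] gave a constant approximation and a polylogarithmic online algorithm. To our knowledge, the bounds of [4] are the best published ones in terms of $k$. Power consumed at vertices is studied in [19]. For general resources with different power functions, [13, 21, 20] give ratios that are linear in $\sigma^{1/\alpha}$ in our setting, for demands at least $1$.

Several of our tools have earlier sources.

- Moving the ends of a shortcut to cluster centers, and counting the shortcuts of one scale by girth, follows the online spanner of Gupta, Ravi, Talwar and Umboh [16]; see also [1, 7]. Spanners under other kinds of updates appear in [8, 9].
- Charging to a drop in total cluster diameter is an idea from offline light spanners, in particular Chechik and Wulff-Nilsen [11]. It also resembles Jones's traveling salesman theorem [18]. Gholami et al. [14] telescope savings across scales to analyze greedy Steiner forest.
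- That consistent shortest paths have few branching points is familiar from distance preservers [12].
- The potential in Section 5 is the maximal average distance studied by Björck [10].

## 2. Preliminaries

For $x\in\mathbb R^E$ and an edge set $P$, write $x(P)=\sum_{e\in P}x_e$, and let $\mathrm{dist}_x$ be distance in $G$ under the lengths $x$. Fix an optimal solution with energy $\mathsf{Opt}$, paths $P_i^*$ and load vector $\ell^*$. All hidden constants depend only on $\alpha$. We may assume that $k\ge2$ and that $G$ is connected. After contracting edges with $c_e=0$, we may also assume $c>0$ and $s_i\ne t_i$.

We use two known algorithms. Both are deterministic and run in polynomial time.

**Theorem 2.1.** *(a) ([15]; see [4, Theorem 2.1].) Routing each request on a path that increases the dynamic power least is $O(1)$-competitive for dynamic power.*

*(b) ([7].) Given $k$ terminal pairs online, one can maintain a growing edge set $F$ that connects each pair on arrival, with $c(F)$ at most $O(\log k)$ times the cost of an optimal Steiner forest.*

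**Normalized instances.** An instance is *normalized with parameter $k$* if $k$ is known in advance, there are at most $k$ requests, and
$$\sigma=1,\qquad d_i\le1,\qquad \mathrm{dist}_c(s_i,t_i)\ge1,\qquad \mathsf{Opt}\le k.$$

**Lemma 2.2.** *For any constant $k_0\geq 2$, it suffices to prove Theorem 1.1 for normalized instances with parameter $k\ge k_0$.*

*Proof.* The $\alpha$-th root of the energy is a weighted $\ell_\alpha$-norm of the loads and the indicators of used edges. So it is subadditive when routings are superposed, and we may split the requests into classes and route each class separately. Every class has optimum at most $\mathsf{Opt}$.

For requests with $d_i\ge\sigma^{1/\alpha}$, static power is at most dynamic power, so Theorem 2.1(a) handles them. For the others, rescale so that $\sigma=1$ and $d_i\le 1$.

Let $n_j=k_0^{2^j}$ and $n_{-1}=0$. Block $j$ consists of the requests with index in $(n_{j-1},n_j]$. Within it put $\beta=n_j^{\alpha+2}$, and let class $h\in\mathbb Z$ contain the requests with $\mathrm{dist}_c(s_i,t_i)\in[\beta^h,\beta^{h+1})$. A nonempty class has optimum at least $\beta^h$. Routing on $c$-shortest paths bounds its optimum by $n_j\beta^{h+1}(1+n_j^\alpha)\le\beta^{h+2}$. Dividing $c$ by $\beta^h$ therefore normalizes the class, with parameter $\beta^2$.

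If $h^*$ is the highest nonempty class, then class $h$ has optimum at most $\min\{1,\beta^{h+2-h^*}\}\mathsf{Opt}$. Summing $\alpha$-th roots shows that block $j$ costs $O(\log n_j)\mathsf{Opt}$. The values $\log n_j$ double and end at $O(\log k)$, so the sum over blocks is geometric too. ∎

From now on the instance is normalized and nonempty, so $1\le\mathsf{Opt}\le k$. We take $k_0$ sufficiently large in terms of $\alpha$, and set
$$\gamma=\lceil\alpha2^{\alpha-1}\rceil\ge2,\qquad M=64\gamma,\qquad b=4M^{6\alpha M},$$
$$\delta=k^{-2b-4},\qquad J=\log_2(k^4/\delta),\qquad \lambda=128\gamma J=\Theta(\log k).$$

**Price systems.** For $x\in\mathbb R^E_{\ge0}$ let $\Phi(x)=\sum_ec_ex_e(1+x_e)^{\alpha-1}$. Note that
$$\langle c,\ell^*\rangle\le\mathsf{Opt},\qquad\Phi(\ell^*)\le2^\alpha\mathsf{Opt}.\tag{2.1}$$
A *price system* keeps a vector $z$, initially zero, and defines
$$p_e=c_e(1+z_e)^{\alpha-1},\qquad w=\lambda c+p,\qquad \Phi=\Phi(z)=\langle z,p\rangle.$$
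It supports two operations.

- *Adding a load* $x\in[0,1]^E$ increases $z$ by $x$. Its *charge* is $\langle x,p\rangle$, at the prices just before the operation. Let $\chi$ be the total charge of these operations.
- *Buying a link* specifies a simple path $L$, a weight $\eta\le1$ and a *size* $s\ge\eta\,p(L)$. It then increases $z$ by $\eta$ along $L$. The link is *intact* as long as $\eta\,p(L)\le2\gamma s$.

Let $S$ be the total size of all links, and $S^\circ$ that of the intact ones. Prices never decrease, so a link that is intact now has been intact since it was bought.

**Lemma 2.3.** *At all times:*

*(a) $S\le2S^\circ+\chi$ and $\Phi\le2\gamma(S^\circ+\chi)$;*

*(b) $\sum_e(p_e-c_e)\le\alpha\Phi$;*

*(c) $\langle x,p\rangle\le\theta\Phi+\theta^{1-\alpha}\Phi(x)$ for all $x\ge0$ and $\theta\in(0,1]$.*

*Proof.* (a) The derivative of $t(1+t)^{\alpha-1}$ is at most $\alpha(1+t)^{\alpha-1}$, and an operation raises each $z_e$ by at most $1$. Hence $\Phi\le\gamma(S+\chi)$. The links that are not intact contribute at least $2\gamma(S-S^\circ)$ to $\langle z,p\rangle=\Phi$. Together these give both claims.

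(b) Use $1-(1+t)^{1-\alpha}\le(\alpha-1)t$.

(c) On each edge, either $x_e\le\theta z_e$ or $1+z_e\le(1+x_e)/\theta$. ∎

## 3. Guide Paths

Break ties among $c$-shortest paths by a fixed lexicographic perturbation, and call the resulting paths *canonical*. A path is *straight* if it is canonical or a single edge. Subpaths of straight paths are straight, and the edges shared by two straight paths form a path.

**Definition 3.1 (Guide).** A *guide* for request $i$ is a simple $s_i$–$t_i$ path $Q_i$ divided into subpaths called *pieces*. Each piece is labelled *straight*, *paid* or *leftover*, and the first label is allowed only on straight paths. The vector $\omega_i$ equals $\lambda$ on the leftover pieces, $1$ on the rest of $Q_i$, and $0$ elsewhere.

**Theorem 3.2.** *On a normalized instance, guides with at most $k^b$ pieces each can be computed online, deterministically and in polynomial time, so that the following holds. If $y=\sum_id_i\omega_i$ and $E_{\rm paid}$ is the union of the paid pieces, then*
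$$c(E_{\rm paid})+\lambda\langle c,y\rangle+\Phi(y)=O(\lambda)\,\mathsf{Opt}.$$

The construction has a price system of its own. In this section all lengths and distances refer to its current vector $w$. A *scale* is a power of $M$ in $[k^{-b},k^3]$. Put $\Gamma=\lceil\lambda^{1/\alpha}\rceil$.

A vertex is a *$D$-anchor* if some canonical path $P$ starting there has $\lambda c(P)\le D$ and $w(P)>3D$. We keep a set $A_D$ of $D$-anchors, initially empty, for each scale $D$ and for the two powers of $M$ below the smallest scale.

**Guide Algorithm.** When request $i$ arrives:

1. Apply the following rules until neither applies.
   - *Net rule.* If a $D$-anchor is at distance more than $6D$ from every vertex of $A_D$, add it to $A_D$.
   - *Link rule.* Let $D$ be a scale, and let $a\in A_{D/M^2}$ and $v\in A_{D/M}$ be at distance at most $2D$. Suppose that $a$ is the tail of fewer than $\Gamma$ intact links of scale $D$. Suppose also that no intact link of scale $D$ with head $v$ has its tail within $D/4$ of $a$. Then buy a shortest $a$–$v$ path as a link of scale $D$, with tail $a$, head $v$, weight $1/\lambda$ and size $2D/\lambda$.
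2. Take a shortest $s_i$–$t_i$ path. If $d_i>1/\lambda$, it is the guide, as a single paid piece. Otherwise obtain the guide by refining it as described below.
3. Add the load $d_i\omega_i$, which lies in $[0,1]^E$.

A link has $c$-cost at most its size. An intact link of scale $D$ has length at most $2D+4\gamma D\le6\gamma D$.

**Refinement.** No prices change during refinement. A *task of scale $D$* is a simple path, possibly a single vertex, of length at most $D$. The *volume* of a collection of tasks is the sum of their scales.

To *cut* a path of length at most $jD/M$, alternately remove the longest prefix of length at most $D/M$ and one further edge. This yields at most $j$ tasks of scale $D/M$, separated by single edges. These edges become straight pieces.

A task $T$ of scale $D$ is refined by the first of the following cases that applies. The resulting tasks are its *children*.

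(i) *Some end $x$ of $T$ is not a $(D/M)$-anchor.* Cut $T$ starting from $x$. Replace the first task by the canonical path between its ends, as a straight piece. This path has $\lambda c$-length at most $D/M$, so its length is at most $3D/M$. At most $M-1$ children remain.

(ii) *Some $a\in A_{D/M^2}$ within $D/8$ of a vertex of $T$ is the tail of fewer than $\Gamma$ intact links of scale $D$.* Name the ends $x,x'$ of $T$ so that this vertex is within $D/2$ of $x$. Since $x'$ is a $(D/M)$-anchor, some $v\in A_{D/M}$ lies within $6D/M$ of it, and $\mathrm{dist}_w(a,v)\le2D$. The link rule does not apply, so some intact link of scale $D$ has head $v$ and a tail $a'$ within $D/4$ of $a$.

Replace $T$ by a shortest $x$–$a'$ path, this link as a paid piece, and a shortest $v$–$x'$ path. The two shortest paths have lengths at most $7D/8$ and $6D/M$. Cutting them gives at most $7M/8+6\le M-1$ children.

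(iii) Otherwise $T$ is *stalled*. Cut it into at most $M$ children.

We start with the shortest $s_i$–$t_i$ path as one task. Its scale $D_0$ is the least power of $M$ that is at least its length. We refine all tasks, level by level, until the volume is at most $D_0/\lambda$. The remaining tasks become leftover pieces. Finally we erase loops from the resulting walk. Each piece is simple, so erasing a loop only shortens or deletes pieces.

### 3.1. Analysis

We first bound the cost of the links, and then show that refinement ends quickly.

**Lemma 3.3.** *At all times $|A_D|\le\Phi/D$, $\Phi\le4\gamma\chi$ and $S\le3\chi$.*

*Proof.* Call $e$ *hot* if $p_e\ge\lambda c_e$, and let $h$ be the total length of the hot edges. A hot edge has $w_e\le2p_e$ and $z_e\ge\lambda^{1/(\alpha-1)}/2$. Therefore
$$h\le4\lambda^{-1/(\alpha-1)}\Phi\le\Phi.$$

View edges as line segments. For each $a\in A_D$, take the initial portion of length $3D$ of a path that shows $a$ to be a $D$-anchor. These portions are disjoint, because the vertices of $A_D$ stay more than $6D$ apart. Edges that are not hot contribute at most $2D$ to each portion. Hence $|A_D|\le h/D$.

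There are at most $\lambda$ scales, and scale $D$ has at most $\Gamma|A_{D/M^2}|$ intact links. Thus, for large $k$,
$$S^\circ\le2M^2\Gamma h\le16M^2\lambda^{1/\alpha-1/(\alpha-1)}\Phi\le\Phi/(4\gamma).$$
Lemma 2.3(a) now gives the last two claims. ∎

**Lemma 3.4.** *Suppose there is a chain of $m$ stalled tasks, the first of scale $D$ and each of the others a child of its predecessor. Then $\Gamma^{m-1}\le|A_{D/M}|$.*

*Proof.* Let $x$ be an end of the last task, and let $D_*$ be that task's scale. Children of a stalled task are subpaths of it, so $x$ lies on every task of the chain. Let $n(D')$ be the number of vertices of $A_{D'/M^2}$ within $D'/8$ of $x$. Since $x$ is a $(D_*/M)$-anchor, $n(MD_*)\ge1$.

Let $D'$ be the scale of any task in the chain. Case (ii) failed for that task, so each vertex counted by $n(D')$ is the tail of $\Gamma$ intact links of scale $D'$. These tails are within $D'/4$ of one another, now and hence at all earlier times. By the link rule, all these links have distinct heads.

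The heads belong to $A_{D'/M}$ and lie within $D'/8+6\gamma D'\le MD'/8$ of $x$. So $n(MD')\ge\Gamma n(D')$. Applying this for $D'=MD_*,\dots,D$ gives $n(MD)\ge\Gamma^{m-1}$. ∎

**Lemma 3.5.** *If $\Phi\le k^2$ after Step 1, then the refinement stays within the range of scales. It produces at most $k^b$ pieces, and $\langle\omega_i,w\rangle=O(\mathrm{dist}_w(s_i,t_i))$.*

*Proof.* By Lemma 2.3(b),
$$1\le\mathrm{dist}_w(s_i,t_i)\le w(P_i^*)\le2\lambda k+\alpha k^2.$$
So $1\le D_0\le k^3$.

We group the levels into phases. Suppose a phase starts at scale $D$. Put $\psi=\ln(k^4/D)$, which is at least $\ln k\ge\ln\Gamma$. The phase consists of
$$m=\lfloor\psi/\ln\Gamma\rfloor+2\le3\psi/\ln\Gamma$$
levels, so it multiplies $\psi$ by at most $1+3\ln M/\ln\Gamma$. Consider $\lceil M\ln\lambda\rceil\le2\alpha M\ln\Gamma$ phases. Throughout them,
$$\psi\le4\ln k\cdot e^{6\alpha M\ln M}=b\ln k.$$
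All scales in these phases are therefore at least $k^{4-b}$.

At the start of a phase, Lemma 3.3 gives $|A_{D/M}|\le Mk^2/D\le e^\psi<\Gamma^{m-1}$. By Lemma 3.4, no chain of $m$ stalled tasks starts at a current task.

If no such chain starts at a task, then $m$ levels of refinement multiply its volume by at most $1-1/M$. This follows by induction on $m$. If the task is not stalled, the first level already achieves this factor, and volume never increases. If it is stalled, no chain of $m-1$ stalled tasks starts at any of its children.

So the volume is at most $D_0/\lambda$ by the end of the last phase. There are at most $D_0/D$ tasks of scale $D$, hence at most $2k^{b-1}$ tasks in all. Each creates at most $M$ pieces, so there are at most $k^b$ pieces.

Case (iii) does not change the length of the walk. Cases (i) and (ii) lengthen it by at most $7\gamma D$ and reduce the volume by at least $D/M$. The final walk thus has length at most $(1+7\gamma M)D_0$, and its leftover pieces have length at most $D_0/\lambda$. Hence $\langle\omega_i,w\rangle\le(2+7\gamma M)D_0$, and $D_0\le M\,\mathrm{dist}_w(s_i,t_i)$. ∎

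*Proof of Theorem 3.2.* Suppose inductively that every guide so far satisfied $\langle\omega_i,w\rangle\le C\,\mathrm{dist}_w(s_i,t_i)$ when it was chosen, with the constant $C$ of Lemma 3.5. This is automatic when $d_i>1/\lambda$. Multiply by $d_i$, sum, and use that prices only rise. By Lemma 2.3(c) and (2.1),
$$\chi+\lambda\langle c,y\rangle\le C\langle\ell^*,w\rangle\le C\lambda\,\mathsf{Opt}+C\theta\Phi+C\theta^{1-\alpha}2^\alpha\mathsf{Opt}.$$

Take $\theta=1/(8\gamma C)$, so that $C\theta\Phi\le\chi/2$ by Lemma 3.3. Then $\chi+\lambda\langle c,y\rangle=O(\lambda)\mathsf{Opt}$. By Lemma 3.3 again, $\Phi+S=O(\lambda)\mathsf{Opt}\le k^2$ until the next load is added. So Lemma 3.5 applies to the next request, and the induction continues.

Finally, $\Phi(y)\le\Phi$ and $c(E_{\rm paid})\le S+\lambda\langle c,y\rangle$. Every link has size at least $k^{-b}/\lambda$, so the rules of Step 1 are applied polynomially many times. ∎

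## 4. Light Spanners under Rising Prices

We now use a second price system, separate from that of Section 3. From here on, lengths are its current prices $p$. An outside process may at any time add loads, and may add edges to a set $K$ called the *core*. Let $H$ be the union of $K$ and all links of this system, and let $W=p(K)$. We write $\mathrm{dist}_K$ and $\mathrm{dist}_H$ for distances within these subgraphs.

A *scale* is now a number $r=2^j\delta$ with $j\in\mathbb Z_{\ge0}$. A vertex is *$r$-large* if its component in $(V,K)$ has total length at least $\lambda r$. A pair of vertices $x,x'$ is *violated at scale $r$* if both are $r$-large and
$$\mathrm{dist}_p(x,x')\le r,\qquad\mathrm{dist}_H(x,x')>\lambda r.$$
Each scale has a set of *centers*, initially empty. The constant $\varepsilon\in(0,1]$ will be fixed in Section 5.

**Repair Step.**

1. Take a violated pair $x,x'$ at the smallest scale $r$ that has one.
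2. Choose a scale-$r$ center $a$ with $\mathrm{dist}_p(x,a)\le r/8$ and $\mathrm{dist}_H(x,a)\le\lambda r/8$. If none exists, make $a=x$ a center. Then choose $a'$ for $x'$ in the same way.
3. Buy a $p$-shortest $a$–$a'$ path as a link of scale $r$, with weight $\varepsilon$ and size $2\varepsilon r$.

The link has length at most $2r$ when bought, and it is intact while its length is at most $4\gamma r$. Its ends are $r$-large, and just before the purchase
$$\mathrm{dist}_H(a,a')>\tfrac34\lambda r.\tag{4.1}$$
When no pair is violated, any two vertices $u,v$ in the same component of $K$ satisfy
$$\mathrm{dist}_H(u,v)\le\lambda r\quad\text{for every scale }r\ge\mathrm{dist}_p(u,v).\tag{4.2}$$
Indeed, if they are not $r$-large, then their whole component is shorter than $\lambda r$.

**Theorem 4.1.** *There is a constant $C_1\geq 1$, depending on $\alpha$ but not on $\varepsilon$, such that at any moment with $W\le k^3$ the scales of the intact links sum to at most $C_1W$.*

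For the proof, fix such a moment. Lengths and distances refer to this moment unless we say otherwise. Every link has $\lambda r\le W$, so at most $J$ scales occur.

Regard $G$ as a metric space in which edge $e$ is a segment of length $p_e$. A point keeps its relative position on its edge when prices change, so distances between points never decrease. The term $r$-large extends to the points of $K$. Balls are closed and are taken in $G$.

### 4.1. Centers and Strands

**Lemma 4.2.** *For each scale $r$:*

*(a) there are at most $16W/r$ centers;*

*(b) if $r\ge8\delta$, the centers are pairwise more than $r/8$ apart;*

*(c) there is a set $\mathcal F_r$ containing at least a quarter of the intact links of scale $r$, and a choice of an end $a_L$ of each $L\in\mathcal F_r$, such that the $a_L$ are distinct.*

We call $a_L$ the *root* of $L$.

*Proof.* (a) For each center choose a connected set of present length $r/16$ that contains the center and lay in $K$ when the center was created. If two of these sets met, the two centers would have been within $K$-distance $r/8$ when the later one was created. Step 2 forbids this, so the sets are disjoint.

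(b) When a center is created, no pair is violated at scale $r/8$. So the first condition in Step 2 implies the second, and no earlier center was within $r/8$.

(c) The intact links of scale $r$ form a multigraph on the centers, with no loops by (4.1). Let $n$ be its number of non-isolated vertices, and assume $n>0$. By (a), $n\le2^{J-1}$.

Suppose the multigraph has at least $2n$ edges. Then it has a subgraph of minimum degree at least $3$, and hence a cycle with at most $2\log_2n+2\le2J$ edges. When the last link of that cycle was bought, its ends were within $H$-distance $2J\cdot4\gamma r$. This contradicts (4.1).

So there are fewer than $2n$ edges, while a spanning forest has at least $n/2$. Root this forest and assign each of its links to its lower end. ∎

By (a) and (c), the three scales below $8\delta$ contribute $O(W)$ to Theorem 4.1. Assume from now on that $r\ge8\delta$.

For each end of each $L\in\mathcal F_r$ choose a *strand*. This is a connected finite union of segments, of present length $\lambda r/10$, that contains this end and lay in $K$ when $L$ was bought. It exists because the end was $r$-large.

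**Lemma 4.3.** *For distinct $L,L'\in\mathcal F_r$, three of their four strands are pairwise more than $r/8$ apart.*

*Proof.* Just before any repair at scale $r$, no pair is violated at scale $r/8$. So at that time any two $r$-large points of $K$ within distance $r/8$ are within $H$-distance $(\lambda+1)r/8$. The extra $r/8$ covers the partial core edges at the two ends of a shortest path between them.

Suppose the two strands of one link came within $r/8$ of each other. Just before its purchase, its ends would have been within $H$-distance $\lambda r/5+(\lambda+1)r/8$, contrary to (4.1).

Let $L'$ be the later link, and suppose that each of its strands comes within $r/8$ of some strand of $L$. Just before $L'$ was bought, we could travel between its ends using four trips along strands, two jumps as above, and possibly $L$. The total length is at most
$$\tfrac4{10}\lambda r+\tfrac14(\lambda+1)r+4\gamma r<\tfrac34\lambda r,$$
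again contrary to (4.1). So one strand of $L'$ is more than $r/8$ from both strands of $L$. ∎

### 4.2. Summing over Scales

For $X\subseteq K$ and $t>0$, let $\mathcal H_t(X)$ be the infimum of $\sum_U\operatorname{diam}U$ over finite covers of $X$ by sets $U$ of diameter at most $t$. Diameters are measured in $G$. This is the usual approximation to one-dimensional Hausdorff measure. We need four properties.

(H1) $\mathcal H_t(K)$ is at most $W$ and is nonincreasing in $t$.

(H2) $\mathcal H_t$ is additive over sets that are pairwise more than $t$ apart.

(H3) If the distances from some point to the points of $X$ fill an interval of length $l$, then $\mathcal H_t(X)\ge l$.

(H4) Let $X_1,\dots,X_m\subseteq K$ be pairwise more than $t$ apart, with $\operatorname{diam}X_j+2t\le t'$ for all $j$. Then
$$\mathcal H_t(K)-\mathcal H_{t'}(K)\ge\sum_j\big(\mathcal H_t(X_j)-\operatorname{diam}X_j-2t\big).$$

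The first two are immediate, and (H3) holds because distance from a point is $1$-Lipschitz. For (H4), take any cover of $K$ and replace, for each $j$, the sets meeting $X_j$ by their union. No set meets two of the $X_j$. We call the $j$-th summand the *saving* of $X_j$.

*Proof of Theorem 4.1.* By Lemma 4.2(c), it suffices to show $\sum_rr|\mathcal F_r|=O(W)$. For $L\in\mathcal F_r$, let $\rho_L>r/8$ be the distance from $a_L$ to the nearest other root of $\mathcal F_r$. Set $\rho_L=\infty$ if there is none. We divide the links into four kinds.

*Isolated links.* Call $L$ isolated if the strand at $a_L$ lies in $\mathrm{Ball}(a_L,\rho_L/3)$. For fixed $r$ these balls are disjoint, so at most $10W/(\lambda r)$ links are isolated. Over all scales they contribute at most $10JW/\lambda\le W$.

Every other link has $\rho_L<3\lambda r/10\le W$. For $\rho=2^jr/8$ with $j\ge0$, let $\mathcal F_{r,\rho}$ consist of the non-isolated links of $\mathcal F_r$ with $\rho\le\rho_L<2\rho$. Their roots are pairwise at least $\rho$ apart. Put
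$$t=r/32\le\rho/4,\qquad R=100\gamma\rho,\qquad g=2400\gamma,$$
$$\Delta(r,\rho)=\mathcal H_t(K)-\mathcal H_{7R}(K).$$

*Crowded links.* As long as some ball of radius $3R$ contains $g$ roots of $\mathcal F_{r,\rho}$, remove those $g$ links as a group. For each link of a group, intersect the strand at $a_L$ with $\mathrm{Ball}(a_L,\rho/3)$. Let $X$ be the union of these $g$ sets.

All such sets, in the same group or in different groups, are at least $\rho/3>t$ apart. Each strand leaves its ball, so (H2) and (H3) give $\mathcal H_t(X)\ge g\rho/3=8R$. Also $\operatorname{diam}X+2t\le7R$. So each group saves at least $\rho$, and by (H4) at most $g\Delta(r,\rho)/\rho$ links are removed. Afterwards,
$$\text{every ball of radius }3R\text{ contains fewer than }g\text{ remaining roots of }\mathcal F_{r,\rho}.\tag{4.3}$$

*Branching links.* Call a remaining link $L$ branching if $\mathrm{Ball}(a_L,R)$ contains less than $\lambda r/10$ of the length of $K$. Apply Lemma 4.3 to $L$ and the link of $\mathcal F_r$ with the nearest other root. The three separated strands start within $2\rho+4\gamma r\le33\gamma\rho$ of $a_L$, and none of them fits in $\mathrm{Ball}(a_L,R)$.

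Let $X$ be the part of their union inside this ball. By (H2) and (H3), its saving is at least
$$3(R-33\gamma\rho)-2R-2t\ge\rho.$$
By (4.3), at least a $1/g$ fraction of the branching links can be selected with roots pairwise more than $3R$ apart. Applying (H4) to their sets $X$ shows that there are at most $g\Delta(r,\rho)/\rho$ branching links.

The crowded and branching links together therefore contribute at most
$$16g\sum_{j\ge0}2^{-j}\sum_r\Delta(r,2^jr/8).$$
For fixed $j$ we have $7R/t=2800\gamma\cdot2^j$. By (H1), the inner sum telescopes to at most $\lceil j+\log_2(2800\gamma)\rceil W$. The total is $O(W)$.

*Coiled links.* Each link still left has at least $\lambda r/10$ of the length of $K$ in $\mathrm{Ball}(a_L,R)$. Fix $\rho$, and hence $R$, and consider these links for all $r$ together. Repeatedly select one of largest scale $r$, and delete all those whose roots are within $3R$ of its root.

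By (4.3), the deleted links have total scale at most $g(r+r/2+\cdots)=2gr$. The balls of radius $R$ around the selected roots are disjoint, so the selected scales sum to at most $10W/\lambda$. Thus each $\rho$ contributes at most $20gW/\lambda$. Since $\delta/8\le\rho\le k^3$, there are at most $J$ values of $\rho$, and the total is again $O(W)$. ∎

## 5. Online Algorithm

The algorithm uses the price system, core and repair step of Section 4. It calls the guide algorithm as an independent subroutine. It also keeps a growing set of *marked* vertices, which divide the current guide $Q_i$ into *segments*. Each segment will lie within one piece, and it inherits that piece's label.

Let $C_0$ be the component of $(V,K)$ that contains $s_i$. An *excursion* is a subpath of $Q_i$ between two consecutive marked vertices of $C_0$. Its *foreign components* are the components of $(V,K)$ that contain its interior marked vertices. For an excursion, define:

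- $r$, the smallest scale that is at least the total length of its segments not contained in $K$;
- $\xi$, the sum of the $\mathrm{dist}_K$-diameters of its foreign components, each counted once.

These notions always refer to the current core and prices.

**Online Algorithm for EERP.** When request $i$ arrives:

1. *Growing the core.* Pass $(s_i,t_i)$ to the algorithm of Theorem 2.1(b), and add the new edges of $F$ to $K$. Compute the guide $Q_i$ and add its paid pieces to $K$.
2. *Marking.* Mark the ends of all pieces of $Q_i$. Whenever a straight piece of $Q_i$ shares edges with a straight piece of an earlier guide, mark the ends of the shared path.
3. *Stabilizing.* Apply the following rules until none applies.
   - (a) If a straight segment $I\not\subseteq K$ of $Q_i$ has $p(I)\ge2c(I)$, add it to $K$.
   - (b) If an excursion with ends $u,v$ has $\xi\ge16r$ and $\mathrm{dist}_K(u,v)>\lambda r$, add it to $K$. This is a *merge of scale $r$*.
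   - (c) If some pair is violated, perform a repair step.
4. *Routing.* Output a shortest $s_i$–$t_i$ path $P_i$ in $H$, and add the load $d_i$ along it.

### 5.1. Analysis

We first compare each route with its guide, which controls the dynamic power. We then bound the edges added by rules (a) and (b), which together with Theorem 4.1 controls the static power.

Both parts use the following observation. Consider an excursion with ends $u,v$ that is not a single segment contained in $K$. Each of its segments that is contained in $K$ has an interior marked vertex as an end, and so lies in a foreign component.

Form a graph $Y$ from $u$, $v$ and the foreign components by attaching a fresh copy of every other segment at its two ends. Then $Y$ is connected. Any two of its vertices are joined by a path that uses each copied edge at most once and enters each foreign component at most once. Hence
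$$\operatorname{diam}Y\le r+\xi,\qquad\text{and in particular}\qquad\mathrm{dist}_p(u,v)\le r+\xi.\tag{5.1}$$

**Lemma 5.1.** *When $P_i$ is chosen, $p(P_i)\le128\langle\omega_i,\lambda c+p\rangle+\lambda/k$.*

*Proof.* Both terminals are marked and lie in $C_0$, so $Q_i$ is a concatenation of excursions. An excursion that is a single segment contained in $K$ can be traversed directly.

For any other excursion, rule (b) does not apply. So either $\mathrm{dist}_K(u,v)\le\lambda r$, or (5.1) gives $\mathrm{dist}_p(u,v)\le17r$. Using (4.2) in the second case, we get $\mathrm{dist}_H(u,v)\le32\lambda r$ in both.

Here $r\le\delta+2\sum_Ip(I)$, where $I$ ranges over the segments of the excursion not contained in $K$. Such a segment is either straight with $p(I)<2c(I)$, or leftover with $\omega_i=\lambda$ on it. Either way,
$$\lambda p(I)\le2\sum_{e\in I}\omega_i(e)(\lambda c_e+p_e).$$

All guides together have at most $k^{b+1}$ pieces, so at most $2k^{2b+2}$ vertices are marked. The terms $32\lambda\delta$ therefore sum to at most $\lambda/k$. ∎

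**Lemma 5.2.** *The segments added by rule (a) have total $c$-cost at most $\alpha\Phi$.*

*Proof.* We claim that they are edge-disjoint. This is clear within one guide. Suppose a straight segment $I$ shares an edge with a segment $I'$ that rule (a) added for an earlier guide. The path shared by their two pieces has marked ends, and so does $I'$. Since $I$ has no marked interior vertex, $I\subseteq I'\subseteq K$. So $I$ is never added.

Each added segment has $c(I)\le p(I)-c(I)$, and Lemma 2.3(b) finishes the proof. ∎

**Lemma 5.3.** *At any moment with $W\le k^3$, the scales of all merges so far sum to at most $W/2$.*

*Proof.* We treat two kinds of merges with two potentials. Note that $p(K)$ never decreases, so its increases sum to $W$.

*Merges with $\xi>\lambda r/32$.* Fix $r$ and let $\tau=\lambda r/32$. Consider $\sum_C\min\{p(C),\tau\}$ over the components $C$ of the core. No operation raises this sum by more than it raises $p(K)$.

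Before such a merge, $C_0$ contributes $\tau$ and the foreign components together contribute at least $\tau$. Afterwards they lie in one component, so the sum drops by at least $\tau$. There are thus at most $W/\tau$ such merges of scale $r$. At most $J$ scales occur, so the total is at most $32JW/\lambda\le W/4$.

*Merges with $\xi\le\lambda r/32$.* For a connected weighted graph $C$ let
$$\mu(C)=\max_\nu\sum_{x,x'}\nu(x)\nu(x')\,\mathrm{dist}_C(x,x'),$$
where $\nu$ ranges over the probability distributions on its vertices. For a disconnected graph, sum over the components. Splitting $\nu$ equally between two farthest vertices shows $\mu(C)\ge\frac12\operatorname{diam}C$.

Identifying two vertices never increases $\mu$. Within a component it only shortens distances. If it joins two components, each new distance is the sum of the distances between the projections onto the two parts. Consequently, adding an edge raises $\mu$ by at most its length. Raising a price raises $\mu$ by at most the increase. So $\mu(K)$ starts at $0$, and its increases total at most $W$.

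Now consider a merge, and let $X=C_0\cup Y$. Put $D=\mathrm{dist}_K(u,v)>32\xi$ and $l=r+\xi\le2\xi$. Take any distribution on $X$, and let $\theta$ be its mass outside $C_0$. Move half of this mass to $u$ and half to $v$. We compare the old average distance in $X$ with the new one in $C_0$, using (5.1).

- Pairs with both points in $C_0$ lose nothing.
- Pairs with one point outside $C_0$ lose at most $l$.
- Pairs with both points outside $C_0$ were at distance at most $2l$, and are now at average distance $D/2$.

The total loss is at most
$$2\theta(1-\theta)l+\theta^2(2l-D/2)=2\theta l-\theta^2D/2\le2l^2/D\le\xi/4.$$
Hence $\mu(X)\le\mu(C_0)+\xi/4$, whereas the foreign components had contributed at least $\xi/2$.

The new core arises from $X$ and the other components by identifying vertices and deleting duplicate edges. So $\mu(K)$ drops by at least $\xi/4\ge4r$. These merges therefore have total scale at most $W/4$. ∎

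We now fix $\varepsilon=1/(32\alpha\gamma C_1)$.

**Lemma 5.4.** *At all times $W+\Phi+S=O(\lambda)\,\mathsf{Opt}$.*

*Proof.* First consider any moment with $W\le k^3$. A merge of scale $r$ adds at most $r$ to $c(K)$. So Lemmas 2.3(b), 5.2 and 5.3 give
$$W\le c(K)+\alpha\Phi\le c(F)+c(E_{\rm paid})+2\alpha\Phi+W/2.$$
The optimal routing contains a Steiner forest. By Theorems 2.1(b) and 3.2, it follows that $W\le O(\lambda)\mathsf{Opt}+4\alpha\Phi$.

Theorem 4.1 gives $S^\circ\le2\varepsilon C_1W$. By Lemma 2.3(a) and the choice of $\varepsilon$, we get $4\alpha\Phi\le W/2+8\alpha\gamma\chi$ and $S\le W+\chi$. Combining these bounds,
$$W+\Phi+S=O(\lambda\,\mathsf{Opt}+\chi).\tag{5.2}$$

Next, multiply Lemma 5.1 by $d_i\le 1$ and sum over the requests routed so far. Since prices only rise, Lemma 2.3(c) gives
$$\chi\le128\langle y,\lambda c+p\rangle+\lambda\le128\big(\lambda\langle c,y\rangle+\theta^{1-\alpha}\Phi(y)+\theta\Phi\big)+\lambda.$$
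By (5.2), a small enough constant $\theta$ makes $128\theta\Phi\le\chi/2+O(\lambda)\mathsf{Opt}$. Theorem 3.2 then gives $\chi=O(\lambda)\mathsf{Opt}$. With (5.2), this proves the lemma at every moment with $W\le k^3$, with one fixed constant.

It remains to show that $W\le k^3$ always holds. We use induction on the operations. Suppose the bound of the lemma holds before an operation.

- Adding a load or buying a link multiplies $W$ by at most $2^{\alpha-1}$.
- Step 1 adds at most $c(F)+c(E_{\rm paid})+\alpha\Phi$.
- Rule (a) adds at most $p(I)\le2(p(I)-c(I))\le2\alpha\Phi$.
- Rule (b) adds at most $r\le W$.

In each case $W=O(\lambda k)\le k^3$ afterwards, so the first part of the proof applies again. ∎

*Proof of Theorem 1.1.* Consider a normalized instance. All routes lie in $H$, and a link has $c$-cost at most its size divided by $\varepsilon$. So the static power is at most $W+S/\varepsilon$. The true loads are at most $z$, so the dynamic power is at most $\Phi$. By Lemma 5.4, the energy is $O(\log k)\,\mathsf{Opt}$.

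Rules (a) and (b) each add an edge to $K$, and there are at most $S/(2\varepsilon\delta)=k^{O(1)}$ repair steps. Every rule can be tested by shortest-path computations at $O(\log k)$ scales. The algorithm is therefore deterministic and runs in polynomial time. Lemma 2.2 extends it to all instances. ∎

## 6. Conclusion

For fixed $\alpha$, energy efficient routing in a known homogeneous undirected network has deterministic competitive ratio $\Theta(\log k)$, the same as online Steiner tree. Our constant is large, and the right dependence on $\alpha$ remains to be determined. The lower bound comes from the online setting alone, so it leaves room for an offline ratio of $o(\log k)$.
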